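\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Quantizer design under tabulated label-dependent output constraints: an approximation scheme for every fixed input alphabet, and hardness for binary inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel with $K$ inputs and a continuous output is followed by a quantizer with $N$ labels. The mutual information $I(X;Z)$ between input and label is to be maximized under a constraint $\sum_i g_i(p_i)\le D$ on the label probabilities. These probabilities are multiples of $1/M$, and the $g_i$ are arbitrary tables that may differ from label to label. For every fixed $K$ and $\varepsilon>0$, we give an algorithm for piecewise constant channel densities that meets the constraint exactly and attains a fraction $1-\varepsilon$ of the optimum, however small the optimum is. Its running time is polynomial in the size of the channel and of the tables. It rests on a structure theorem that holds even for non-separable constraints: one list of $M^{O(1)}$ output distributions is near-optimal for all $K$-input channels at once. We also show that exact design is strongly NP-hard already for $K=2$ and a single power constraint. Hence, unless P $=$ NP, the polynomial algorithm proposed earlier for binary inputs cannot be globally optimal for label-dependent costs. For $K=2$ the optimum can be computed in time $2^{O(\sqrt M)}$ times a polynomial, and the order of this exponent is optimal under the Exponential Time Hypothesis.
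\end{abstract}

\section{Introduction}
Quantizers that maximize mutual information are used in the construction of polar codes and in low-precision LDPC decoders. For binary inputs, Kurkoski and Yagi \cite{KY} found the optimal quantizer by dynamic programming, and matrix searching makes their method faster \cite{IO}. For larger input alphabets, dynamic programming finds the best quantizer whose cells are consecutive in a given order \cite{He}, while the general problem is NP-hard \cite{MG}. Known guarantees for such alphabets include additive bounds on the information loss \cite{KT}, approximation ratios for $H(X|Z)$ \cite{CLM}, and bounds on the number of levels that retain a constant fraction of a small mutual information \cite{BNOP}.

When the labels must be stored or sent on, their distribution is constrained as well. Strouse and Schwab \cite{SS} gave an iterative method for an entropy penalty. Nguyen and Nguyen \cite{NN} asked for a globally optimal quantizer under an arbitrary constraint, such as a limit on power or delay. For binary inputs they showed that any quantizer can be replaced, with no loss and no change in its output distribution, by one whose cells are intervals of the posterior. They then proposed dynamic programming as a polynomial algorithm for all costs $\sum_i g_i(p_i)$. That step is valid when the $g_i$ are equal, as for entropy \cite{NN2}, or when the order of the labels is imposed. In general, however, the interval structure does not say which label goes to which interval. The same search over orders appears in Xu's treatment of squared error with a prescribed output distribution \cite{Xu}, and clustering on a line with prescribed cluster sizes is NP-hard \cite{BGLS}. The related information bottleneck problem is also NP-hard \cite{BV}. To our knowledge, no approximation scheme was known for label-dependent constraints, even for binary inputs, and the complexity of a linear cost was not known.

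This paper answers the question of \cite{NN} for output probabilities that are multiples of $1/M$. First, we show that for fixed $K$ and $\varepsilon$ the channel output can be reduced to $O(\log M)$ classes, and an arbitrary constraint to $M^{O(1)}$ output distributions, at the price of a factor $1-\varepsilon$ (Theorems \ref{thm:classes} and \ref{thm:list}). Second, we turn this structure into a polynomial-time approximation scheme for every fixed input alphabet and every tabulated separable constraint (Theorem \ref{thm:main}). This is the main result. Finally, we show that for binary inputs exact design is strongly NP-hard under one linear cost, and that its complexity is $2^{\Theta(\sqrt M)}$, up to polynomial factors, under the Exponential Time Hypothesis (Theorems \ref{thm:exact} and \ref{thm:hard}).

Three ideas are borrowed. Weighted majorization is used for interval quantizers in \cite{Xu}. Rounding sizes, separating large from small items, and enumerating multisets of logarithmic size are standard in scheduling and packing \cite{HS,CK}. Dynamic programming over spanning trees has been used for minimum-entropy coupling \cite{Compton}.

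\section{Problem Formulation}
The input $X\in\{1,\dots,K\}$, $K\ge2$, has probabilities $\pi_x>0$. The output $Y\in\mathbf R$ has conditional densities $\phi_x$ and density $\mu=\sum_x\pi_x\phi_x$. A quantizer $Q$ is a family of measurable functions $q_1,\dots,q_N\ge0$ with sum $1$, where $q_i(y)=\PP(Z=i\mid Y=y)$. Randomization is only a convenience: since $Y$ has a density, some deterministic quantizer gives the same law of $(X,Z)$ \cite{DWW}.

Let $V(p)$ be the supremum of $I(X;Z)$, in nats, over quantizers with output distribution $p$. Fix an integer $M\ge2$. A \emph{size vector} is a vector $m$ of $N$ nonnegative integers with sum $M$, and $p=m/M$ is then a \emph{grid distribution}. We study
\begin{equation}\label{eq:problem}
\max\{V(p):\ p\text{ a grid distribution},\ C(p)\le D\},
\end{equation}
together with the penalized form $\max\,[\beta I(X;Z)-C(p)]$ used in \cite{NN}. The cost is \emph{separable} if
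\begin{equation}\label{eq:sep}
C(p)=g_1(p_1)+\dots+g_N(p_N).
\end{equation}
This covers a power cost, the mean length of a fixed code, upper and lower bounds on each $p_i$, and a prescribed output distribution.

The structural results hold for all channels. An algorithm receives a \emph{histogram channel}: the $\pi_x$ are rational, and each $\phi_x$ is constant and rational on each of finitely many unit intervals and zero elsewhere. It also receives the $N(M+1)$ rational numbers $g_i(j/M)$. On a histogram channel, a quantizer is made deterministic simply by cutting each interval in the required proportions.

\section{Preliminaries}
\subsection{Notations and definitions}
\begin{enumerate}
\item $\E$ and $\PP$ refer to $Y\sim\mu$. Put $f_x=\phi_x/\mu-1$, so that $f_x\ge-1$ and $\E f_x=0$. Indices with $f_x=0$ almost surely contribute nothing below and are ignored. So are labels of probability zero in sums over labels.

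\item Let $h(t)=(1+t)\ln(1+t)-t$ for $t\ge-1$, and $\Phi(t)=h(|t|)$ for $t\in\mathbf R$. Both are convex and nonnegative and vanish at $0$. From
\begin{equation}\label{eq:taylor}
h(t)=t^2\int_0^1\frac{1-u}{1+ut}\,du
\end{equation}
and $h(1)>1/3$ we get $t^2/2\le h(t)\le t^2$ on $[-1,0]$, and $\Phi\le h\le3\Phi$ on $[-1,\infty)$.

\item A quantizer has probabilities $p_i=\E q_i$ and \emph{moments} $F_{x,i}=\E[f_xq_i]$. Since $\PP(Z=i\mid X=x)=p_i+F_{x,i}$, its mutual information is
\begin{equation}\label{eq:I}
I(Q)=\sum_x\pi_xI_x(Q),\quad I_x(Q)=\sum_ip_i\,h\Big(\frac{F_{x,i}}{p_i}\Big).
\end{equation}
Let $V_x(p)$ be the supremum of $I_x$ at output distribution $p$. All terms in (\ref{eq:I}) are nonnegative, so
\begin{equation}\label{eq:KV}
\textstyle\sum_x\pi_xV_x(p)\le K\,V(p).
\end{equation}

\item For $0\le u\le1$, let
\begin{align*}
A_x(u)&=\max\{\E[|f_x|q]:0\le q\le1,\ \E q=u\}\\
&=\int_0^\infty\min\{u,\PP(|f_x|>t)\}\,dt .
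\end{align*}

\item Given $\varepsilon\in(0,1)$, let $\gamma$ be the largest power of $1/2$ not exceeding $(\varepsilon/(60K))^2$. Then $K\gamma\le\sqrt\gamma$ and $60\sqrt\gamma\le\varepsilon$. Set
\[
\eta=\frac{\gamma^2}{12K},\quad \kappa=\Big\lceil\log_2\frac{KM}{\gamma}\Big\rceil,
\]
and $B=(\kappa+1)(2/\eta)^K$. Note that
\begin{equation}\label{eq:poly}
2^{O(B/\gamma^2)}\le M^{(K/\varepsilon)^{O(K)}}.
\end{equation}
\end{enumerate}

\begin{definition}\textbf{Dilution.}
Let $Q$ have output distribution $p$, and let $p'\ge(1-\lambda)p$ be another distribution. The $\lambda$-dilution of $Q$ to $p'$ is the quantizer
\[
q_i'=(1-\lambda)q_i+p_i'-(1-\lambda)p_i .
\]
It has output distribution $p'$ and moments $(1-\lambda)F_{x,i}$.
\end{definition}

\begin{definition}\textbf{Splitting.}
A label is split by replacing it with one of several new labels, drawn independently of $(X,Y)$. This leaves $I(Q)$ unchanged.
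\end{definition}

\subsection{Stability of the mutual information}
\begin{lemma}\label{lem:h}
Let $s,t\ge-1$ and $0<\lambda<1$. Then
\begin{align}
(1-6\sqrt\lambda)h(s)&\le h(\theta s)\quad\text{for }1-\lambda\le\theta\le1,\label{eq:shrink}\\
(1-6\sqrt\lambda)h(s)&\le h(t)+3\Phi\big((s-t)/\lambda\big).\label{eq:move}
\end{align}
\end{lemma}
\begin{proof}
For $s\ge0$, (\ref{eq:taylor}) gives $h(\theta s)\ge\theta^2h(s)$. For $s<0$, use $1+us\ge1-u$ and $1+u\theta s\ge\sqrt{(1-u)(1-\theta)}$ to get
\begin{align*}
h(s)-\frac{h(\theta s)}{\theta^2}&=s^2\int_0^1\frac{(1-u)u|s|(1-\theta)}{(1+us)(1+u\theta s)}\,du\\
&\le2s^2\sqrt\lambda\le4\sqrt\lambda\,h(s).
\end{align*}
As $\theta^2\ge1-2\sqrt\lambda$, (\ref{eq:shrink}) follows.

Now take $\theta=1-\lambda$ and $w=\theta(s-t)/\lambda$, so that $\theta s=\theta t+\lambda w$. If $w\ge-1$, convexity gives $h(\theta s)\le h(t)+3\Phi(w)$, and we apply (\ref{eq:shrink}). If $w<-1$, then $-1\le s<t$, and $h(s)\le\max\{1,h(t)\}\le h(t)+3\Phi(w)$. In both cases $\Phi(w)\le\Phi((s-t)/\lambda)$.
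\end{proof}

\subsection{Comparison with interval quantizers}
We use the inequality of Fuchs \cite{Fuchs}. Suppose that $(e_i)$ and $(z_i)$ are nonincreasing and that $\sum_{i\le j}p_ie_i\le\sum_{i\le j}p_iz_i$ for all $j$, with equality for the full sum. Then
\begin{equation}\label{eq:fuchs}
\textstyle\sum_ip_i\Psi(e_i)\le\sum_ip_i\Psi(z_i)
\end{equation}
for every continuous convex $\Psi$.

A constraint can force $V(p)$ to be far smaller than $I(X;Y)$. Errors must therefore be compared with the optimum at the same $p$. The next lemma does this.

\begin{lemma}\label{lem:compare}
Fix $x$, $p$ and $\lambda>0$. Suppose that $\sum_iE_i=0$ and that $|\sum_{i\in J}E_i|\le\lambda A_x(\sum_{i\in J}p_i)$ for every set $J$ of labels. Then
\[
\sum_ip_i\,\Phi\Big(\frac{E_i}{4\lambda p_i}\Big)\le V_x(p).
\]
\end{lemma}
\begin{proof}
Let $L^\pm(u)=\max\{\pm\E[f_xq]:0\le q\le1,\ \E q=u\}$. These functions are concave and vanish at $0$ and $1$, and $L^+(1-u)=L^-(u)$.

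Let $u\le1/2$, let $q$ attain $A_x(u)$, and put $q^\pm=q\mathbf 1\{\pm f_x>0\}$. The function $q^\pm/2+u-\E q^\pm/2$ lies in $[0,1]$ and has mean $u$. Hence $L^\pm(u)\ge\E[|f_x|q^\pm]/2$. Adding the two bounds and using the symmetry gives, for all $u\in[0,1]$,
\begin{equation}\label{eq:AL}
A_x(\min\{u,1-u\})\le2\big(L^+(u)+L^-(u)\big).
\end{equation}

Order the labels so that $e_i=E_i/(4\lambda p_i)$ is nonincreasing. Put $u_j=p_1+\dots+p_j$ and
\[
a_i^\pm=\big(L^\pm(u_i)-L^\pm(u_{i-1})\big)/p_i .
\]
Apply the hypothesis to $\{1,\dots,j\}$ or to its complement, and then use (\ref{eq:AL}). This shows that (\ref{eq:fuchs}) applies with $z_i=(a_i^++a_i^-)/2$. Since $\Phi$ is even and convex and $\Phi\le h$,
\[
\sum_ip_i\Phi(e_i)\le\frac12\sum_ip_ih(a_i^+)+\frac12\sum_ip_ih(-a_i^-).
\]
The two sums on the right are the values of $I_x$ for the quantizers that cut off probabilities $p_1,p_2,\dots$ in decreasing and in increasing order of $f_x$. Each is at most $V_x(p)$.
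\end{proof}

\section{Near-optimal quantizer's structure}
\subsection{Structure of the channel output}
Given a partition of the channel outputs into classes, let $\widetilde V(p)$ be the largest $I(Q)$ among quantizers with output distribution $p$ whose functions $q_i$ are constant on each class.

\begin{theorem}\label{thm:classes}
Every $K$-input channel has a partition of its outputs into at most $B$ classes such that
\[
\widetilde V(p)\ge(1-15\sqrt\gamma)\,V(p)
\]
for every $N$ and every $p$ whose positive entries are at least $1/M$. For a histogram channel the partition can be computed in polynomial time.
\end{theorem}
\begin{proof}
\textbf{Step 1: the classes.} For $1\le k\le\kappa$, let $t_{x,k}$ be the least $t\ge0$ with $\PP(|f_x|>t)\le2^{-k}$. Let $T_0$ be the whole output space and
\[
T_k=\{y:|f_x(y)|>t_{x,k}\text{ for some }x\}.
\]
These sets decrease, and $\PP(T_k)\le K2^{-k}$. In particular $\PP(T_\kappa)\le\gamma/M$.

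On $T_{k-1}\setminus T_k$ we have $|f_x|\le t_{x,k}$ for all $x$. Cut each range $[-t_{x,k},t_{x,k}]$ into $2/\eta$ equal intervals, and classify $y$ by the intervals that contain the values $f_x(y)$.

On $T_\kappa$ put $w=\max_x|f_x|/A_x(1/M)>0$. Classify $y$ in the same way by the numbers $f_x/(wA_x(1/M))\in[-1,1]$. Since $\PP(T_\kappa)\le1/M$, we have $\E[w\mathbf 1_{T_\kappa}]\le K$.

There are at most $B$ classes, and null ones are discarded. For a histogram channel the construction needs only sorting and rational arithmetic.

\textbf{Step 2: averaging.} Let $Q$ have output distribution $p$. On a class $S$ outside $T_\kappa$ put $q_i'=\E[q_i\mid S]$. On a class $S\subset T_\kappa$ put $q_i'=\E[wq_i\mid S]/\E[w\mid S]$. Label probabilities change only on $T_\kappa$, so $p_i'=\E q_i'\le(1+\gamma)p_i$.

Fix $x$ and let $E_i=\E[f_x(q_i-q_i')]$. These numbers sum to zero. Let $J$ be a set of labels with total probability $u>0$, so that $u\ge1/M$. Write $q_J=\sum_{i\in J}q_i$, and define $q'_J$ likewise.

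A class $S\subset T_{k-1}\setminus T_k$ contributes $\E[(f_x-\E[f_x\mid S])q_J\mathbf 1_S]$ to $\sum_{i\in J}E_i$. This is at most $\eta t_{x,k}\E[q_J\mathbf 1_S]$ in absolute value. Let $H=t_{x,k}$ on $T_{k-1}\setminus T_k$, and $H=0$ on $T_\kappa$. Take $t\ge0$ with $\PP(H>t)>0$, and let $k$ be the least index with $t_{x,k}>t$. Then
\[
\PP(H>t)\le\PP(T_{k-1})\le2K2^{-k}\le2K\,\PP(|f_x|>t).
\]
Therefore
\[
\E[Hq_J]\le\int_0^\infty\min\{u,\PP(H>t)\}\,dt\le2KA_x(u),
\]
and these classes contribute at most $2K\eta A_x(u)$ in total.

On a class $S\subset T_\kappa$, the function $f_x$ differs from a constant multiple of $w$ by at most $\eta wA_x(1/M)$. Also $\E[w(q_J-q_J')\mathbf 1_S]=0$ and $|q_J-q_J'|\le1$. So these classes contribute at most $K\eta A_x(1/M)\le K\eta A_x(u)$ in total.

Thus Lemma \ref{lem:compare} applies with $\lambda=3K\eta=\gamma^2/4$. Using $\Phi(\gamma t)\le\gamma\Phi(t)$, we obtain
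\begin{equation}\label{eq:err}
\sum_ip_i\,\Phi\Big(\frac{E_i}{\gamma p_i}\Big)\le\gamma V_x(p).
\end{equation}

\textbf{Step 3: restoring $p$.} Let $Q''$ be the $\gamma$-dilution of $Q'$ to $p$. It is constant on classes, and its moments are $(1-\gamma)(F_{x,i}-E_i)$. By (\ref{eq:shrink}), (\ref{eq:move}) and (\ref{eq:err}),
\[
(1-6\sqrt\gamma)^2I_x(Q)\le I_x(Q'')+3\gamma V_x(p).
\]
By (\ref{eq:KV}), $I(Q'')\ge(1-12\sqrt\gamma)I(Q)-3K\gamma V(p)$. Taking the supremum over $Q$ completes the proof.
\end{proof}

\subsection{Structure of the output distribution}
Call a positive integer $v\le M$ \emph{round} if it is an integer multiple of $\gamma2^{\lfloor\log_2v\rfloor}$. With $\ell=\lceil\log_2M\rceil$, there are at most $(\ell+1)/\gamma$ round numbers. For $1\le v\le M$ let $\hat v$ be the largest round number not above $v$, and let $\hat0=0$. Then $\hat v\le v\le(1+\gamma)\hat v$.

\begin{definition}\textbf{Pattern.}
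A pattern is a pair $(\mathcal S,\mathcal U)$ of multisets of round numbers with $|\mathcal S|\le2B/\gamma^2$, $|\mathcal U|\le B$, and $2\gamma d\ge1$ for all $d\in\mathcal U$. Its \emph{demands} are
\[
R_k=\sum_{d\in\mathcal U:\ 2\gamma d\le2^k}d,\qquad0\le k\le\ell .
\]
A size vector $m$ \emph{meets} the pattern if one can reserve a set of labels whose rounded sizes $\hat m_i$ form $\mathcal S$, in such a way that
\begin{equation}\label{eq:meet}
\sum_{i\text{ unreserved}:\ \hat m_i\le2^k}\hat m_i\ge R_k\qquad(0\le k\le\ell).
\end{equation}
\end{definition}

There are at most $2^{a+b}$ multisets of at most $a$ elements from a set of size $b$. So the number of patterns is $2^{O(B/\gamma^2)}$. The set of patterns depends only on $K$, $\varepsilon$ and $M$.

Suppose that $m$ meets a pattern, with a given reservation. We form one \emph{bundle} of labels for each $d\in\mathcal U$, in nondecreasing order of $d$. Let $k\ge0$ be least with $2^k\ge2\gamma d$, so that $2^k\le4\gamma d$. Add unused, unreserved labels with $\hat m_i\le2^k$, one at a time, until their rounded total exceeds $d-2^k$. The rounded total is then at most $d$. By (\ref{eq:meet}), and because the earlier bundles obey the same upper bound, the supply does not run out. The true size of the bundle lies in
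\begin{equation}\label{eq:bundle}
[(1-4\gamma)d,\ (1+\gamma)d].
\end{equation}

The \emph{blocks} of $m$ are the reserved labels, the bundles, and the set of all remaining labels. There are at most $3B/\gamma^2$ blocks. Their sizes divided by $M$ form the \emph{block distribution} $P$. Splitting turns any quantizer with distribution $P$ into one with distribution $m/M$.

\begin{lemma}\label{lem:pattern}
Fix a channel, a partition into at most $B$ classes, and a size vector $m^*$. Then $m^*$ meets a pattern with the following property. Whenever a size vector $m$ meets this pattern, its block distribution $P$ satisfies
\[
\widetilde V(P)\ge(1-22\sqrt\gamma)\,\widetilde V(m^*/M).
\]
\end{lemma}
\begin{proof}
A quantizer that is constant on classes is described by the joint law of class and label. For given $m^*$ these laws form a transportation polytope. By (\ref{eq:I}), $I$ is convex on it, so its maximum is attained at a vertex. The support of a vertex is a forest in the bipartite graph of classes and labels of positive size. Counting edges shows that fewer than $B$ labels are adjacent to more than one class.

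Each such label forms a \emph{part} by itself. For each class, the labels adjacent only to that class, if any, form one more part. The labels in a part have the same posterior. Merging them therefore gives a quantizer $Q$, with one output per part, such that $I(Q)=\widetilde V(m^*/M)$.

Reserve every label that is adjacent to more than one class. In each other part, of total size $d_0$, reserve the labels of size greater than $\gamma^2d_0$. Let $\mathcal S$ consist of the rounded reserved sizes. Then $|\mathcal S|\le B+B/\gamma^2$.

Let $d_1$ be the total size of the unreserved labels of such a part. If $d_1<\gamma d_0$, do nothing more. Otherwise add up their rounded sizes, round the sum down to a round number $d$, and put $d$ in $\mathcal U$. Then $d\le d_1\le(1+\gamma)^2d$. Each of these labels has size between $1$ and $\gamma^2d_0\le\gamma d_1\le2\gamma d$. Hence $(\mathcal S,\mathcal U)$ is a pattern, and $m^*$ meets it.

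Now let $m$ meet the pattern. To each part $j$ assign the blocks of $m$ that correspond to the part's entries in $\mathcal S$ and $\mathcal U$. Let $p_j$ be the probability of the part and $p_j'$ the total probability of these blocks. Corresponding reserved sizes agree within a factor $1+\gamma$. A bundle has size in $[(1-6\gamma)d_1,(1+\gamma)d_1]$ by (\ref{eq:bundle}). In a part without a bundle, the unreserved labels carry less than a fraction $\gamma$ of its size. In every case
\[
(1-6\gamma)p_j\le p_j'\le(1+\gamma)p_j .
\]

Add an output $0$ for the remaining block, with $p_0=0$, and take the $6\gamma$-dilution of $Q$ to $p'$. For each part, the ratio $F_{x,j}/p_j$ is multiplied by a number in $[1-7\gamma,1]$. By (\ref{eq:shrink}), every term of (\ref{eq:I}) keeps at least the fraction
\[
(1-6\gamma)(1-6\sqrt{7\gamma})\ge1-22\sqrt\gamma .
\]
Splitting each output into its blocks gives a quantizer that is constant on classes and has distribution $P$.
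\end{proof}

\begin{theorem}\label{thm:list}
Let $C$ be any real function on grid distributions. There is a list of at most $M^{(K/\varepsilon)^{O(K)}}$ grid distributions, independent of the channel, with the following property. For every $K$-input channel and every grid distribution $p^*$, the list contains a $p$ with
\[
C(p)\le C(p^*)\quad\text{and}\quad V(p)\ge(1-\varepsilon)V(p^*).
\]
\end{theorem}
\begin{proof}
For each pattern that can be met, list a cheapest size vector meeting it. The bound on the length follows from (\ref{eq:poly}). Given a channel and $p^*=m^*/M$, take the classes of Theorem \ref{thm:classes} and the pattern of Lemma \ref{lem:pattern}. The vector $m$ listed for that pattern costs no more than $m^*$, and
\[
V(m/M)\ge\widetilde V(P)\ge(1-37\sqrt\gamma)V(p^*).\qedhere
\]
\end{proof}

\section{Finding a near-optimal quantizer using dynamic programming}
In this section, \emph{efficiently} means in time $M^{(K/\varepsilon)^{O(K)}}$ times a fixed polynomial in the input length.

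\subsection{Choosing the output distribution}
Condition (\ref{eq:meet}) involves $\ell+1$ sums, each of which can be as large as $M$. A direct count therefore gives $M^{\Theta(\log M)}$ states. The next proof shows that only polynomially many are reachable once the sums are capped at their demands.

\begin{lemma}\label{lem:labels}
For a separable cost and a given pattern, one can efficiently find a cheapest size vector that meets the pattern, with its reservation, or report that none exists.
\end{lemma}
\begin{proof}
Process the labels in turn, choosing for each its size and whether it is reserved. The state consists of the total size so far, the submultiset of $\mathcal S$ reserved so far, and the vector $(s_k)_{k=0}^\ell$. Here $s_k$ is the minimum of $R_k$ and the current left side of (\ref{eq:meet}). A state and a choice determine the next state. By (\ref{eq:sep}) it suffices to keep the cheapest way to reach each state. The target state is $(M,\mathcal S,(R_k))$.

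It remains to count the reachable vectors $(s_k)$. Fix the set $\{k_1<k_2<\cdots\}$ of indices with $s_k<R_k$, for which there are at most $2^{\ell+1}$ choices. At these indices $s_k$ equals the uncapped sum. For $j\ge2$, the difference $s_{k_j}-s_{k_{j-1}}$ is a sum of round numbers larger than $2^{k_{j-1}}$. So it is a multiple of $\gamma2^{k_{j-1}}$ in $[0,R_{k_j})$. The same holds for $s_{k_1}$ itself, with $k_0=0$. The $j$th of these numbers thus takes at most
\[
1+\frac{R_{k_j}}{\gamma2^{k_{j-1}}}\le2^{k_j-k_{j-1}}\exp\Big(\frac{R_{k_j}}{\gamma2^{k_j}}\Big)
\]
values. In the product over $j$ the powers of two telescope. Moreover
\[
\sum_kR_k2^{-k}=\sum_{d\in\mathcal U}d\sum_{k:\,2^k\ge2\gamma d}2^{-k}\le\frac B\gamma .
\]
So at most $2^{2\ell+1}e^{B/\gamma^2}$ vectors are reachable. The other two components of the state take at most $(M+1)2^{2B/\gamma^2}$ values, and (\ref{eq:poly}) applies.
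\end{proof}

\subsection{Assigning classes to blocks}
\begin{lemma}\label{lem:tree}
Given a histogram channel, its classes from Theorem \ref{thm:classes}, and a block distribution $P$, one can efficiently find a quantizer $Q$ with output distribution $P$ and $I(Q)\ge(1-19\sqrt\gamma)\widetilde V(P)$.
\end{lemma}
\begin{proof}
Replace each $f_x$ by its class averages $f_{x,b}$. This does not affect quantizers that are constant on classes. In this proof $V$ and $V_x$ refer to the averaged channel, so $V(P)=\widetilde V(P)$. Drop empty blocks. We may assume that at least two blocks remain.

\textbf{Step 1: a rounded objective.} Let $\alpha_x=\E|f_x|$, and ignore indices with $\alpha_x=0$. Start from the constant quantizer $q_i=P_i$. Add $(\mathbf 1\{f_x>0\}-\PP(f_x>0))/M$ to one $q_i$ and subtract it from another. The result is a quantizer with distribution $P$ and $\sum_i|F_{x,i}|=\alpha_x/M$. By Jensen's inequality,
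\begin{equation}\label{eq:floor}
V_x(P)\ge\Phi(\alpha_x/M).
\end{equation}

Let $z_{b,i}$ be the joint probability of class $b$ and block $i$, so that $F_{x,i}=\sum_bz_{b,i}f_{x,b}$. Round each term of this sum toward zero to a multiple of $\tau_x=\gamma^2\alpha_x/(BM^2)$. The rounded moments are still at least $-P_i$. Let $J$ be the value of (\ref{eq:I}) at the rounded moments. Each ratio $F_{x,i}/P_i$ moves by at most $\gamma^2\alpha_x/M$. So (\ref{eq:move}), (\ref{eq:floor}) and (\ref{eq:KV}) give
\begin{equation}\label{eq:IJ}
\begin{aligned}
(1-6\sqrt\gamma)I&\le J+3K\gamma V(P),\\
(1-6\sqrt\gamma)J&\le I+3K\gamma V(P).
\end{aligned}
\end{equation}

As in Lemma \ref{lem:pattern}, $I$ is maximized by a joint law supported on a forest. Allowing edges of probability zero, we may take the forest to be a spanning tree on the classes and blocks. By (\ref{eq:IJ}), it suffices to maximize $J$ over such trees within a factor $1-\gamma$. That factor allows for evaluating $h$ to relative accuracy $\gamma$, which takes polynomial time because $h(t)\ge\min\{t^2,|t|\}/3$.

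\textbf{Step 2: the search over trees.} The nodes are the classes and the blocks, each with its probability. A partial solution is a tree on a node set $U$, with root $v$ and nonnegative edge probabilities, that uses up the probability of every node other than $v$. The unused probability $\rho(U,v)$ of the root depends only on $U$ and $v$. It is the total probability in $U$ on the side of $v$ minus the total on the other side. We require $\rho(U,v)\ge0$.

The state of a partial solution is $(U,v,\sigma)$. If $v$ is a block, $\sigma$ is its vector of rounded moments so far, and otherwise $\sigma=0$. The score is the contribution to $J$ of the blocks other than $v$.

Start from single nodes. Two partial solutions on disjoint sets $U,U'$, with roots $v,v'$ on opposite sides, are joined by an edge $vv'$ of probability $\rho(U',v')$, and $v$ remains the root. The two states determine the new state. They also determine the score gained at $v'$, if it is a block. Every rooted tree arises from such joins. It therefore suffices to keep the best score for each state, in increasing order of $|U|$. At the end $U$ contains all nodes and we take a class as the root.

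There are $2^{O(B/\gamma^2)}$ sets $U$. Since $|\sigma_x|\le\alpha_x$, the vector $\sigma$ takes at most $(2BM^2/\gamma^2+1)^K$ values. The search is therefore efficient.
\end{proof}

\subsection{The approximation scheme}
\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes a $K$-input histogram channel, a tabulated separable cost $C$, a rational bound $D$ and $\varepsilon\in(0,1)$, and does the following. If (\ref{eq:problem}) is infeasible, it says so. Otherwise it returns a deterministic quantizer whose output distribution $p$ is a grid distribution with $C(p)\le D$, and whose mutual information is at least $1-\varepsilon$ times the optimum of (\ref{eq:problem}). Its running time is $M^{(K/\varepsilon)^{O(K)}}$ times a fixed polynomial in the input length.
\end{theorem}
\begin{proof}
Compute the classes of Theorem \ref{thm:classes}. For each pattern, use Lemma \ref{lem:labels} to find a cheapest size vector $m$ that meets it. If $C(m/M)\le D$, form the blocks of $m$, apply Lemma \ref{lem:tree}, and split the blocks into their labels. Evaluate each resulting quantizer within a factor $1-\gamma$, select the best, and make it deterministic by cutting intervals. Every size vector meets the empty pattern, so feasibility is decided correctly.

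Let $m^*$ be optimal. For the pattern of Lemma \ref{lem:pattern}, the vector found costs no more than $m^*$, so it is feasible. By Theorem \ref{thm:classes} and Lemmas \ref{lem:pattern} and \ref{lem:tree}, its quantizer has mutual information at least
\[
\big(1-(15+22+19)\sqrt\gamma\big)V(m^*/M).
\]
The selected quantizer thus attains at least the fraction $1-57\sqrt\gamma\ge1-\varepsilon$. The running time follows from (\ref{eq:poly}).
\end{proof}

\section{Complexity of the optimal quantizer for binary input channels}
\subsection{An exact algorithm}
\begin{theorem}\label{thm:exact}
For a binary-input histogram channel and a tabulated separable cost, a feasible quantizer within $2^{-b}$ of the optimum of (\ref{eq:problem}), if one exists, can be found in time $2^{O(\sqrt M)}$ times a polynomial in $b$ and the input length.
\end{theorem}
\begin{proof}
Sort the outputs by posterior and identify them with the quantile axis $[0,1]$. For each $p$, some optimal quantizer cuts this axis into intervals of lengths $p_i$, in some order. This is the convex cell theorem of \cite{NN}, with ties in the posterior split freely. It also follows from (\ref{eq:fuchs}), since $f_2$ is a multiple of $f_1$.

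Let $w(s,t)$ be the contribution to (\ref{eq:I}) of the cell $[s/M,t/M]$. For an integer partition $\nu$ of $t\le M$, let $O(\nu)$ be the best total contribution of cells that have the sizes in $\nu$ and tile $[0,t/M]$. Then $O(\emptyset)=0$ and
\[
O(\nu)=\max_{v\in\nu}\big[O(\nu\setminus\{v\})+w(t-v,t)\big].
\]
There are $2^{O(\sqrt M)}$ such partitions \cite{HR}. For each partition of $M$ with at most $N$ parts, pad it with zeros and find the cheapest assignment of sizes to labels by bipartite matching. Return the best partition of cost at most $D$. It suffices to evaluate $w$ within $2^{-b}/(2M)$.
\end{proof}

\subsection{Hardness for a single linear cost}
The Exponential Time Hypothesis (ETH) implies that 3-SAT with $k$ clauses cannot be decided in time $2^{o(k)}$ \cite{IPZ}.

\begin{theorem}\label{thm:hard}
Let $c_1<c_2<\cdots$ be positive integers, with $c_i$ bounded by a polynomial in $i$ and computable in time polynomial in $i$. Examples are the delay $c_i=i$ and the power $c_i=i^2$. Let $K=2$ and $C(p)=\sum_ic_ip_i$. There is a constant $a$ such that the following holds for instances whose length, numerators and denominators are all at most $M^a$.

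Computing the optimum of (\ref{eq:problem}) within $M^{-a}$ is NP-hard, and under ETH it cannot be done in time $2^{o(\sqrt M)}$. The same is true for the penalized form, and for both forms when $p$ is not restricted to the grid.
\end{theorem}
\begin{proof}
We reduce from exact cover by triples. An instance consists of $n$ triples whose union is $\{1,\dots,3k\}$. The question is whether $k$ of them cover this set.

There is a reduction from 3-SAT in which $n$ is linear in the number of clauses. It is a standard variant of the one in \cite{GJ}. For a variable with $t$ occurrences, take a cycle of length $2t$ and extend each edge to a triple by a new tip. Covering the cycle leaves either the even or the odd tips free. Give each occurrence its own tip, even or odd according to its sign. For each clause take two new elements, and join them in a triple with the tip of each of its literals. Finally make three copies of this construction, and join the three copies of each tip in a triple. An exact cover exists if and only if the formula is satisfiable.

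\textbf{Step 1: cell sizes.} Let $W=900n$. We build $G=4n$ gadgets and use $N=2G$ labels. A gadget has a left, a middle and a right atom, each with an integer weight. For triple $j$, with elements $e_0,e_1,e_2$, take one gadget with weights
\[
(W,\ W+4j,\ W+3),
\]
and for $t=0,1,2$ one gadget with weights
\[
(W+2e_t+3,\ W+4j+t-2e_t-2,\ W+2e_t+2).
\]
All weights lie in $[0.99W,1.01W]$. Their sum is $M=\Theta(n^2)$.

A gadget is \emph{off} if its cells are the left atom and the other two atoms. It is \emph{on} if its cells are the first two atoms and the right atom. A partition of the atoms is \emph{regular} if every gadget is off or on. Switching on the first gadget of triple $j$ changes its two cell sizes by
\[
W\to W+3,\qquad2W+4j+3\to2W+4j .
\]
Switching on its gadget $t$ changes them by
\begin{align*}
W+2e_t+3&\to W+2e_t+2,\\
2W+4j+t&\to2W+4j+t+1 .
\end{align*}

Define a target multiset $\mathcal T$ of $N$ sizes. Start from the sizes with all gadgets off. Replace $k$ copies of $W$ by $W+3$. For each element $e$, replace one copy of $W+2e+3$ by $W+2e+2$.

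The four changes of large sizes for triple $j$ form a cycle, and different triples give disjoint cycles. So the large sizes agree with $\mathcal T$ exactly when the four gadgets of every triple are all on or all off. The small sizes then agree exactly when the triples that are on cover each element once. Thus a regular partition with sizes $\mathcal T$ exists if and only if an exact cover exists.

\textbf{Step 2: the linear cost.} Consider a multiset $\nu$ of $N$ positive sizes, and let $n_t$ be the number of them that are at least $t$. The cheapest labeling gives cost $c_i$ to the $i$th largest size. Its cost, multiplied by $M$, is
\[
\Lambda(\nu)=\sum_{t\ge1}(c_1+\dots+c_{n_t}).
\]
Let $n_t^*$ be the counts for $\mathcal T$, and put $c_0=0$. Define
\[
\psi(v)=\sum_{t=1}^v\big(c_{n_t^*}+\tfrac12\big),\qquad\Gamma(\nu)=\Lambda(\nu)-\sum_{v\in\nu}\psi(v).
\]
Then $\Gamma(\nu)=\sum_t\sum_{i=1}^{n_t}(c_i-c_{n_t^*}-\frac12)$. The inner terms are at most $-1/2$ for $i\le n_t^*$, and at least $1/2$ for $i>n_t^*$. Therefore
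\begin{equation}\label{eq:gap}
\Gamma(\nu)\ge\Gamma(\mathcal T)+\tfrac12\quad\text{if }\nu\ne\mathcal T .
\end{equation}
We now design the channel so that its information loss supplies the terms $-\psi(v)$.

\textbf{Step 3: the channel.} Each atom is a unit output interval, with probability equal to its weight divided by $M$. The atoms of gadget $g\in\{1,\dots,G\}$ have positions $10g-1$, $10g+\xi_g$ and $10g+1$, where $|\xi_g|\le0.1$ is chosen below. An atom at position $s$ has posterior $r=\frac12+\delta s$, with $\delta=1/(220G)$. These data determine the prior and the channel. All posteriors lie in $[0.5,0.55]$.

Define the \emph{loss} of a quantizer as $M(I(X;Y)-I(X;Z))$. A cell contributes the weighted sum of the binary divergences $d(r\|z)$ over its atoms, where $z$ is its mean posterior. No other $z$ gives a smaller sum. On our range, $d(r\|z)$ lies between $2(r-z)^2$ and $2.03(r-z)^2$. Put $u=2W\delta^2$. The loss of a cell of whole atoms then lies in
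\begin{equation}\label{eq:ss}
[0.99,\,1.03]\cdot u\cdot\min_z\sum_s(s-z)^2,
\end{equation}
where $s$ runs over the positions of its atoms.

Let $\omega=u/(100M(c_N+1))$. Define the \emph{adjusted loss} of a gadget, off or on, as its loss plus $\omega\psi(v)+\omega\psi(v')$, where $v,v'$ are its two cell sizes. The added amount lies in $[0,u/100]$. Let $\Delta_g(\xi_g)$ be the adjusted loss when on minus the adjusted loss when off.

The sums of squares in (\ref{eq:ss}) are $(1+\xi_g)^2/2$ when on and $(1-\xi_g)^2/2$ when off. Hence $\Delta_g(-0.1)<0<\Delta_g(0.1)$. The derivative of a pair's loss with respect to the middle posterior $r$ is the middle weight times $\ln\frac r{1-r}-\ln\frac z{1-z}$. This gives $|\Delta_g'|\le5u$. By scanning the multiples of $\omega/(100Gu)$, we find in polynomial time a $\xi_g$ with
\begin{equation}\label{eq:tune}
|\Delta_g(\xi_g)|\le\omega/(10G).
\end{equation}
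All numerators and denominators in the instance are polynomial in $M$.

\textbf{Step 4: some optimum is regular.} Consider
\[
\Omega=\text{loss}+\omega M\,C(p)
\]
over all quantizers, with no restriction on $p$. Given a quantizer with mean posteriors $z_i$, send each atom to the used label that minimizes $d(r\|z_i)+\omega c_i$, breaking ties by the least index. This does not increase $\Omega$. The differences of these functions are affine in $r$, so the new cells consist of consecutive whole atoms. It suffices to consider such partitions.

Call a cell \emph{bad} if it is neither a single atom nor a pair inside one gadget. A bad cell with $t$ atoms has loss at least $0.99u(t-1)$. Indeed, a whole gadget has sum of squares at least $2$. If a cell meets two gadgets, then at least $\max\{1,t-3\}$ of its atoms are at distance at least $4$ from any given point.

There are $3G$ atoms and at most $2G$ cells, so the numbers $t-1$ sum to at least $G$ over all cells. A partition without bad cells is therefore regular. Let $l_g\le0.52u$ be the smaller of the off and on losses of gadget $g$. Suppose that there is a bad cell, and let $\mathcal H$ be the set of gadgets that contain a cell of exactly two atoms. Then the loss is at least
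\[
\sum_{g\in\mathcal H}l_g+0.99u\max\{1,G-|\mathcal H|\}\ge\sum_gl_g+0.47u .
\]
Some regular partition has $\Omega\le\sum_gl_g+0.01u$. So the minimum of $\Omega$ is attained at a regular partition.

\textbf{Step 5: the gap.} Take a regular partition with sizes $\nu$ and its cheapest labeling. Its $\Omega$ is the sum of the adjusted losses plus $\omega\Gamma(\nu)$. Let $\Omega_0$ be the sum of the adjusted losses with all gadgets off, plus $\omega\Gamma(\mathcal T)$. By (\ref{eq:gap}) and (\ref{eq:tune}):
\begin{itemize}
\item if there is an exact cover, some quantizer with a grid distribution has $M\,C(p)=\Lambda(\mathcal T)$ and $\Omega\le\Omega_0+0.1\omega$;
\item otherwise every quantizer has $\Omega\ge\Omega_0+0.4\omega$.
\end{itemize}
With $D=\Lambda(\mathcal T)/M$, the best feasible mutual information differs between the two cases by at least $0.3\omega/M$. With $\beta=1/\omega$, the penalized optimum differs by at least $0.3/M$. Both gaps are inverse polynomial in $M$. The numbers $\Omega_0$ and $I(X;Y)$ can be computed to this accuracy in polynomial time, so a sufficiently accurate optimum decides the cover instance. Since $\sqrt M=\Theta(n)$, all claims follow.
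\end{proof}

\section{Discussions}
\subsection{Output distributions outside the grid}
Suppose that $C$ is concave on the probability simplex, as a linear cost or the zero cost is, and let $M\ge N$. Round the partial sums of a distribution $p$ to the grid with one common uniform shift. This writes $p$ as an average of grid distributions, each within total variation $\zeta=N/(2M)$ of $p$. By concavity, one of them costs no more than $p$. We can pass to it by relabeling $Z$ with probability at most $\zeta$. By Fano's inequality this loses at most $H_b(\zeta)+\zeta\ln N$, where $H_b$ is the binary entropy. For such costs, Theorem \ref{thm:main} therefore competes with all quantizers, up to an additive term $O((N/M)\ln M)$.

\subsection{Limits of the results}
Since $I(X;Z)\le\ln2$ for binary inputs, Theorem \ref{thm:hard} shows that the running time in Theorem \ref{thm:main} cannot be made polynomial in $1/\varepsilon$ unless P $=$ NP. Our exponent is large, and we do not propose the scheme as a practical method. It is polynomial in $M$, the length of the tables, and not in $\log M$. Its ratio applies to $I(X;Z)$ and not to the loss $I(X;Y)-I(X;Z)$. For a non-separable cost, Theorem \ref{thm:list} proves only that the short list exists. Computing it requires a replacement for Lemma \ref{lem:labels}, which is the only step that uses separability.

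\section{Conclusion}
For every fixed input alphabet, maximizing mutual information over a histogram channel under a tabulated separable output constraint has a polynomial-time approximation scheme that meets the constraint exactly. Exact design is strongly NP-hard even for binary inputs and one power constraint. For binary inputs its complexity is $2^{\Theta(\sqrt M)}$, up to polynomial factors, under ETH.

\begin{thebibliography}{99}
\bibitem{KY} B. M. Kurkoski and H. Yagi, ``Quantization of binary-input discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{IO} K. Iwata and S. Ozawa, ``Quantizer design for outputs of binary-input discrete memoryless channels using SMAWK algorithm,'' in \emph{Proc. ISIT}, 2014.
\bibitem{He} X. He, K. Cai, W. Song, and Z. Mei, ``Dynamic programming for sequential deterministic quantization of discrete memoryless channels,'' arXiv:1901.01659.
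\bibitem{MG} B. Mumey and T. Gedeon, ``Optimal mutual information quantization is NP-complete,'' in \emph{Neural Information Coding Workshop}, 2003.
\bibitem{KT} A. Kartowsky and I. Tal, ``Greedy-merge degrading has optimal power-law,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{CLM} F. Cicalese, E. Laber, and L. Murtinho, ``New results on information theoretic clustering,'' in \emph{Proc. ICML}, 2019.
\bibitem{BNOP} A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, ``Information-distilling quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{SS} D. J. Strouse and D. J. Schwab, ``The deterministic information bottleneck,'' \emph{Neural Comput.}, vol. 29, 2017.
\bibitem{NN} T. Nguyen and T. Nguyen, ``Optimal quantizer structure for binary discrete input continuous output channels under an arbitrary quantized-output constraint,'' arXiv:2001.02999, 2020.
\bibitem{NN2} T. Nguyen and T. Nguyen, ``Entropy-constrained maximizing mutual information quantization,'' arXiv:2001.01830, 2020.
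\bibitem{Xu} A. Xu, ``Minimum distortion quantization with specified output distribution,'' arXiv:2606.10458, 2026.
\bibitem{BGLS} A. Bertoni, M. Goldwurm, J. Lin, and F. Sacc\`a, ``Size constrained distance clustering: separation properties and some complexity results,'' \emph{Fund. Inform.}, vol. 115, 2012.
\bibitem{BV} R. Bruno and U. Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.
\bibitem{HS} D. S. Hochbaum and D. B. Shmoys, ``A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach,'' \emph{SIAM J. Comput.}, vol. 17, 1988.
\bibitem{CK} C. Chekuri and S. Khanna, ``A polynomial time approximation scheme for the multiple knapsack problem,'' \emph{SIAM J. Comput.}, vol. 35, 2005.
\bibitem{Compton} S. Compton, D. Katz, B. Qi, K. Greenewald, and M. Kocaoglu, ``Minimum-entropy coupling approximation guarantees beyond the majorization barrier,'' in \emph{Proc. AISTATS}, 2023.
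\bibitem{DWW} A. Dvoretzky, A. Wald, and J. Wolfowitz, ``Relations among certain ranges of vector measures,'' \emph{Pacific J. Math.}, vol. 1, 1951.
\bibitem{Fuchs} L. Fuchs, ``A new proof of an inequality of Hardy--Littlewood--P\'olya,'' \emph{Mat. Tidsskr. B}, pp. 53--54, 1947.
\bibitem{HR} G. H. Hardy and S. Ramanujan, ``Asymptotic formulae in combinatory analysis,'' \emph{Proc. London Math. Soc.}, vol. 17, 1918.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
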